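\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\ra}{\rightarrow}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dz}{\partial_z}
\newcommand{\db}{\partial_{\bar z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Undecidability of the Markov property\\ for multivariate linear differential systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract}. Willems' Markov property (concatenability of smooth global solutions) and its strong version, due to Rocha and Willems, are studied for linear partial differential equations with constant coefficients in $n\geq 2$ variables. It is shown that the parameter sets on which a polynomial family of systems has either property are exactly the coanalytic sets. Graphs of second order operators suffice to obtain all of them. Both properties are $\Pi^1_1$-complete for systems with rational coefficients. In particular, neither can be recognized by an algorithm or by a Borel condition on the coefficients.

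\bigskip

\section{Introduction}

Throughout, $\U$ is the space of real distributions on $\R^n$, and $s=(s_1,\ldots,s_n)$ are indeterminates standing for the partial derivatives $\partial=(\partial_1,\ldots,\partial_n)$. A complex-valued variable is treated as a pair of real ones. A linear differential system is a set
$$
\B=\ker R(\partial)\subseteq \U^q,
$$
where $R$ is a real polynomial matrix. Its elements are called trajectories.

A partition of $\R^n$ is a decomposition into three disjoint sets $O_-,O_0,O_+$, with $O_-$ and $O_+$ open. Following Willems \cite{W}, one calls $\B$ {\em Markovian} if, for every partition and all smooth $w_-,w_+\in\B$ that agree on $O_0$, the function equal to $w_-$ on $O_-$ and to $w_+$ elsewhere belongs to $\B$. This is the axiom of state in its basic case, where the proposed state consists of all the variables.

The subject of this paper is the question of how to recognize the property from the equations.

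For $n=1$ the answer is known: a system is Markovian if and only if it can be described by first order equations (see Rapisarda and Willems \cite{RaW}). This can be tested by row reduction, and it is the reason why first order models deserve to be called state models.

First order models exist in every dimension. Lomadze \cite{L} showed that each system has a minimal proper KW-model
\begin{equation}\label{kw}
K_1\partial_1x+\cdots+K_n\partial_nx-Lx=Mw,
\end{equation}
unique up to similarity. The pair $(w,x)$ in such a model is Markovian. The converse direction has been the difficult one. Willems \cite{W} conjectured that Markovian systems are of first order for every $n$. Rocha and Willems \cite{RW1} found a counterexample and introduced the {\em strong} Markov property, which also requires concatenability along all linear subspaces. They related it to first order representations for finite-dimensional systems, and later for scalar systems in two variables \cite{RW2}. (See also Zhang and Kwong \cite{ZK}.) To our knowledge, no characterization of either property has been available in general.

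We determine how complicated the two properties are. Let $n\geq 2$. For every coanalytic set $C\subseteq\R^k$ we construct a family of systems
\begin{equation}\label{graph}
w^{out}=G_\lambda(\partial_1,\partial_2)\,w^{in}\qquad(\lambda\in\R^k),
\end{equation}
with $G_\lambda$ of degree $\leq 2$ in $s$ and of degree $\leq 1$ in $\lambda$, such that
$$
\textrm{(\ref{graph}) is Markovian}\ \Longleftrightarrow\ \textrm{(\ref{graph}) is strongly Markovian}\ \Longleftrightarrow\ \lambda\in C.
$$
Conversely, only coanalytic sets arise from polynomial families (Theorem \ref{main}). For rational coefficients both properties are $\Pi^1_1$-complete, and hence lie outside the arithmetical hierarchy. Thus Willems' conjecture cannot be repaired by replacing ``first order'' with any other decidable, or even Borel, condition. Note that the systems (\ref{graph}) are controllable and are isomorphic to free behaviors.

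The proof has three steps. The complement of $C$ is described by complete trajectories of a polynomial vector field (Section 3). These are encoded by one differential equation for the curvature of a plane curve (Section 4). Finally, we build a linear system for which concatenation can fail only across complete curves satisfying this equation (Sections 5 and 6).

{\em Remark}. Undecidable problems for differential equations that are nonlinear or have variable coefficients are well known (see Denef and Lipshitz \cite{DL}). Andretta and Marcone \cite{AM} applied descriptive set theory to global solutions of equations with continuous right-hand side. Our first step combines the universal equation of Bournez and Pouly \cite{BP} with Richardson's use of the sine \cite{Ri}. The second is a relative of the embedding theorem of Takens \cite{T} and of the primitive element theorem of Pogudin \cite{P}. The third uses Higman's linearization trick and an energy identity of the type introduced by Friedrichs \cite{F}.

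We write $1_O$ for the characteristic function of a set $O$. The plane is identified with $\C$, and $\dz=(\partial_1-i\partial_2)/2$, $\db=(\partial_1+i\partial_2)/2$.

\section{Preliminaries}

By linearity, $\B$ is Markovian if and only if $1_Ow\in\B$ whenever $O$ is open and $w\in\B$ is smooth and vanishes on the boundary of $O$.

For a linear subspace $\Pi\subseteq\R^n$, let $\B_\Pi$ be the smallest linear differential system on $\Pi$ that contains the restrictions of all smooth trajectories of $\B$. The system $\B$ is {\em strongly Markovian} if, for every $\Pi$, one has $1_O\cdot w|_\Pi\in\B_\Pi$ whenever $O$ is open in $\Pi$ and $w\in\B$ is smooth and vanishes on the boundary of $O$ in $\Pi$. Since smooth trajectories are dense, the case $\Pi=\R^n$ is the Markov property.

For an open set $O$, let $\Gamma(O)$ denote the support of the distributional gradient of $1_O$. This is a closed subset of the boundary of $O$. A point lies outside $\Gamma(O)$ exactly when $1_O$ is almost everywhere constant near it.

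\begin{lem}\label{cut} If a smooth function $h$ vanishes on $\Gamma(O)$, then $\partial_j(1_Oh)=1_O\partial_jh$ for all $j$.
\end{lem}
{\em Proof}. We may assume that $h$ is real. Let $\chi$ be a smooth function on $\R$ that equals $0$ near $0$ and $1$ outside $[-1,1]$, and put $\beta_\eps(t)=t\chi(t/\eps)$. Since $\beta_\eps(h)$ vanishes near $\Gamma(O)$,
$$
\partial_j(1_O\beta_\eps(h))=1_O\beta_\eps'(h)\partial_jh.
$$
The functions $\beta'_\eps$ are uniformly bounded and tend to $1$ away from $0$. Also, $\partial_jh=0$ almost everywhere on $\{h=0\}$. It remains to let $\eps\ra0$. $\quad\Box$

In particular, first order systems are Markovian. The converse fails even for strongly Markovian systems.

{\em Example}. Let $n=2$, and consider $\db w_1=\dz^2w_2$, $\db w_2=0$. The trajectories are $(g+\bar zh'',h)$, with $g$ and $h$ entire. A set $\Gamma(O)$ has no isolated points, because a punctured disc is connected. So either $1_O$ is almost everywhere constant, or only the zero trajectory vanishes on $\Gamma(O)$. The restrictions of trajectories to a line include all polynomials. Hence the system is strongly Markovian. The 1-jets of trajectories are subject only to $\db w_2=0$. Therefore $(\bar z,0)$ satisfies all first order equations valid on the system, although it is not a trajectory.

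We recall some descriptive set theory (see Moschovakis \cite{Mo}). A subset of $\R^k$ is analytic if it is the projection of a Borel subset of $\R^k\times X$ for a Polish space $X$. Coanalytic sets are the complements of analytic sets, and some of them are not Borel. The symbols $\Sigma^1_1$ and $\Pi^1_1$ will always denote the effective (lightface) versions of these two classes. We use the following standard facts, in which Baire space has been identified with the irrationals in $(0,1)$.

(D1) Every $\Sigma^1_1$ set in $\R^k$ is the projection of a set $\bigcap_{\nu\geq0}U_\nu\subseteq\R^{k+1}$, where $U_0\supseteq U_1\supseteq\cdots$ and each $U_\nu$ is a union of open rational balls that can be recursively enumerated, uniformly in $\nu$.

(D2) Every coanalytic set in $\R^k$ is obtained from a $\Pi^1_1$ set in $\R^{k+1}$ by fixing the last coordinate.

(D3) There is a $\Pi^1_1$-complete set of natural numbers, that is, a $\Pi^1_1$ set to which every $\Pi^1_1$ set of natural numbers is many-one reducible. Such a set is not arithmetical.

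Two more results will be needed.

(DPRM) (Davis, Putnam, Robinson, Matiyasevich; see \cite{Ma}.) Every recursively enumerable set of integer tuples is a projection of the set of integer zeros of a polynomial with integer coefficients.

(BP) (Theorem 1.3 in \cite{BP}.) There is a polynomial system $y'=p_0(y)$ with rational coefficients such that, for all continuous functions $f$ and $\eps>0$ on $\R$, some solution defined on all of $\R$ satisfies $|y_1(t)-f(t)|\leq\eps(t)$ for every $t$.

\section{Complete trajectories}

From here until Theorem \ref{plane}, $A$ is a fixed $\Sigma^1_1$ subset of $\R^k$.

\begin{lem}\label{flow} There exist $d\geq k$, a polynomial vector field $p$ on $\R^d$ and a polynomial $\Psi$, both with rational coefficients, such that $\lambda\in A$ if and only if the system
\begin{equation}\label{ode}
y'=p(y),\qquad \Psi(y)=0,\qquad (y_1,\ldots,y_k)=\lambda
\end{equation}
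has a real solution defined on all of $\R$.
\end{lem}
{\em Proof}. Take the sets $U_\nu$ from (D1), and write $\eta$ for a point of $\R^{k+1}$. There is a recursively enumerable set of integer tuples $(\nu,m,c,r)$, with $c\in\Z^{k+1}$, such that $U_\nu$ is the union of the corresponding balls $|m\eta-c|^2<r^2$. Let $\Delta$ be the polynomial that (DPRM) provides for this set.

Write the arguments of $\Delta$ as quotients $a_i/a_0$, and let $a=(a_0,a_1,\ldots)$. Call $a$ a lattice point if all its coordinates lie in $\pi\Z$. After multiplication by an even power of $a_0$, the four expressions
$$
(a_0-3)(4-a_0),\qquad 1-\Delta^2,\qquad r^2-|m\eta-c|^2,\qquad \nu-t
$$
become polynomials $H_j(\eta,t,a)$ with integer coefficients. At a lattice point, $H_1>0$ means that $a_0=\pi$, and then the quotients are arbitrary integers. Consequently,

$(*)$ all $H_j(\eta,t,a)$ are positive at some lattice point $a$ if and only if $\eta\in U_\nu$ for some $\nu>t$.

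Choose a rational polynomial $W(\eta,t,a)$ that bounds $4|\nabla_aH_j|^2$, for all $j$, on the cube with center $a$ and side $4$. If $\bar a$ is a lattice point nearest to $a$, then $|a_i-\bar a_i|\leq2|\sin a_i|$, and so
\begin{equation}\label{round}
|H_j(\eta,t,a)-H_j(\eta,t,\bar a)|^2\leq W\sum\sin^2a_i.
\end{equation}
Introduce further variables $b,\gamma,\xi_i$, and consider the nine inequalities
\begin{equation}\label{ineq}
\begin{array}{l}
b^2(1+\gamma)+1-t^2\sum(a_i^2+\xi_i^2)>0,\\[2pt]
b^2(1-\gamma)+H_j>0,\\[2pt]
b^2(1-\gamma)+H_j^2-W\sum\xi_i^2>0\qquad(j=1,\ldots,4).
\end{array}
\end{equation}

Suppose first that $\eta\in\bigcap U_\nu$. Choose a continuous function $a(t)$ that vanishes at the odd multiples of $\pi$ and is a lattice point as in $(*)$ at the even multiples. Put $\gamma=\cos t$ and $\xi_i=\sin a_i(t)$. In a neighborhood of $\pi\Z$, (\ref{ineq}) holds for every $b$. Near any other time it holds for all large $b$. Hence it holds everywhere for a suitable continuous function $b(t)$. The inequalities are strict, so they survive perturbations of $a(t)$ and $b(t)$ bounded by some positive continuous function. By (BP), we may therefore assume that $b$ and the $a_i$ are first coordinates of global solutions of the universal system.

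Suppose, conversely, that (\ref{ineq}) holds for all $t$, with some functions $a(t),b(t)$ and with
$$
\gamma=\cos(t+\beta),\qquad \xi_i=\sin(a_i(t)+\beta_i),
$$
where $\beta,\beta_i$ are constants. Let $t\ra+\infty$ through the times at which $\gamma=-1$. The first inequality gives $a_i\ra0$ and $\xi_i\ra0$. Hence $\sin\beta_i=0$, and $\xi_i^2=\sin^2a_i$ at all times. When $\gamma=1$, the other inequalities and (\ref{round}) give $H_j(\eta,t,\bar a)>0$ for all $j$. This happens for arbitrarily large $t$, and so $\eta\in\bigcap U_\nu$ by $(*)$.

We now form the vector field. It consists of the equations $\eta'=0$ and $t'=1$, one copy of the universal system for $b$ and for each $a_i$, the equations
$$
\gamma'=-\tilde\gamma,\quad\tilde\gamma'=\gamma,\qquad \xi_i'=a_i'\tilde\xi_i,\quad\tilde\xi_i'=-a_i'\xi_i,
$$
and one equation $e_\Phi'=-\frac12e_\Phi^3\Phi'$ for each left-hand side $\Phi$ in (\ref{ineq}). Here $a_i'$ and $\Phi'$ are expressed as polynomials by means of the preceding equations. Let $\Psi$ be the sum of the squares of
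$$
\gamma^2+\tilde\gamma^2-1,\qquad\xi_i^2+\tilde\xi_i^2-1,\qquad e_\Phi^2\Phi-1.
$$
If $\lambda\in A$, the first argument above gives a global solution of (\ref{ode}), with $e_\Phi=\Phi^{-1/2}$. The second argument applies to every global solution of (\ref{ode}), and gives $\lambda\in A$. $\quad\Box$

\section{Curvature equations}

We shall replace (\ref{ode}) by an equation for one function $\kappa$. This function is to be the curvature of a graph, so we want it to have a small primitive. For this reason $y$ will be recorded in the frequencies of a bounded oscillation.

Fix $N\geq\max(1,\deg p)$, and let $\Omega_0,\ldots,\Omega_r$ be the polynomials
$$
1,\quad y_1,\ldots,y_d,\quad y_1^N,\ldots,y_d^N,\quad(1+y_1^2+\cdots+y_d^2)^N.
$$
On $Y=\C^d\times(\C^*)^{r+1}$, with coordinates $y,\zeta_0,\ldots,\zeta_r$, define a vector field $\delta$ by
$$
\delta y=p(y),\qquad\delta\zeta_j=i\Omega_j(y)\zeta_j.
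$$
We regard $Y$ and $\delta$ as defined over $\Q$ by means of the coordinates $y$, $\cos\omega_j$, $\sin\omega_j$, where $\zeta_j=e^{i\omega_j}$. The real points are those with $y$ real and all $|\zeta_j|=1$.

Put $l=2\dim Y+1$. Let $E$ be the space of Laurent polynomials in the $\zeta_j$ with all exponents between $-2l-1$ and $2l+1$. For $\theta\in E$, set
$$
F_\theta=(\delta\theta,\delta^2\theta,\ldots,\delta^l\theta):\ Y\ra\C^l.
$$

\begin{lem}\label{embed} For all $\theta$ outside a proper Zariski closed subset of $E$, the map $F_\theta$ is a closed embedding of algebraic varieties.
\end{lem}
{\em Proof}. For $x\in Y$, let $\theta[x]\in\C[t]/(t^{l+1})$ be the Taylor expansion of $\theta$ along the trajectory through $x$. Giving $F_\theta(x)$ is the same as giving $\theta[x]$ modulo constants. Since $\zeta_0[x]=\zeta_0(x)e^{it}$, every element of $\C[t]/(t^{l+1})$ is a polynomial of degree $\leq l$ in $\zeta_0[x]$.

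We claim that the three linear maps
$$
\theta\mapsto F_\theta(x),\qquad\theta\mapsto F_\theta(x)-F_\theta(x'),\qquad\theta\mapsto dF_\theta(v)
$$
are surjective, for all points $x\neq x'$ and all tangent vectors $v\neq0$ at $x$. For the first map this has just been noted.

Consider the second. If $\zeta_0(x)\neq\zeta_0(x')$, use Hermite interpolation by polynomials in $\zeta_0$. Otherwise, $\zeta_j[x]-\zeta_j[x']$ has order $\leq1$ in $t$ for some $j$, because all coordinates of $y$ occur among the frequencies. Taking $\theta=h(\zeta_0)\zeta_j$, we obtain all multiples of this difference, and hence all multiples of $t$.

The third is similar. If $v(\zeta_0)\neq0$, the derivative of $h(\zeta_0[x])$ along $v$ is $h'(\zeta_0[x])$ times a unit, and so is arbitrary. Otherwise, the derivative of some $\zeta_j[x]$ along $v$ has order $\leq1$, and we take $\theta=h(\zeta_0)\zeta_j$. The claim is proved.

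Each of the three maps has a kernel of codimension $l$ and depends on at most $2\dim Y<l$ parameters. Hence there is a proper Zariski closed set $E_0\subset E$ such that, for $\theta\notin E_0$, the map $F_\theta$ is an injective immersion and has no zeros.

We show that it is also proper. If not, there is a sequence $x_m$ that leaves every compact subset of $Y$ while $F_\theta(x_m)$ stays bounded. We claim that, along a subsequence, each $t^j$ with $1\leq j\leq l$ has the form $\chi_m[x_m]$, where $\chi_m\ra0$ in $E$. If $\zeta$ is one of the torus coordinates, put
$$
\widehat\zeta=(\zeta/\zeta(x_m))^{\pm1}-1,
$$
with the sign chosen so that the coefficients have modulus $\leq1$. After passing to a subsequence, there are two cases.

Assume that $y(x_m)$ is bounded. We may then assume that $\zeta(x_m)\ra\infty$, where $\zeta$ is a torus coordinate or the inverse of one. We have $\zeta[x_m]=\zeta(x_m)U_m$, where $U_m^{-1}$ has bounded coefficients. Since $\widehat\zeta_0[x_m]=e^{\pm it}-1$, we can write $t^jU_m^{-1}=h_m(\widehat\zeta_0[x_m])$ with bounded polynomials $h_m$ of degree $\leq l$. Take $\chi_m=\zeta\,h_m(\widehat\zeta_0)/\zeta(x_m)$.

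Assume that $\rho=\max_e|y_e(x_m)|\ra\infty$, the maximum being attained, say, at $e=1$. Let $\zeta$ be the coordinate with frequency $\Omega=y_1^N$, and put $u=\Omega(x_m)t$. We have $|\Omega(x_m)|=\rho^N$ and $(\delta^e\Omega)(x_m)=O(\rho^{N(e+1)})$ for each $e$. Therefore
$$
\widehat\zeta[x_m]=\pm iu+O(1)u^2+\cdots+O(1)u^l.
$$
Inverting this series, we get $u^j=h_m(\widehat\zeta[x_m])$ with bounded polynomials $h_m$ of degree $\leq l$. Take $\chi_m=\Omega(x_m)^{-j}h_m(\widehat\zeta)$.

Taking linear combinations, we find $\theta_m\ra0$ with $F_{\theta_m}(x_m)=F_\theta(x_m)$. Then $F_{\theta-\theta_m}$ has a zero, so $\theta-\theta_m\in E_0$. Since $E_0$ is closed, $\theta\in E_0$, a contradiction.

A proper injective immersion of smooth complex varieties is a closed embedding, and the lemma follows. $\quad\Box$

Give the variable $\kappa^{(j)}$ the weight $j+1$, and give $\lambda$ the weight $0$. A polynomial in $\lambda,\kappa,\kappa',\ldots$ is called even (resp.\ odd) if all its monomials have even (resp.\ odd) weight. When $\kappa$ is the curvature of a curve, reversing the orientation preserves even polynomials and changes the sign of odd ones.

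\begin{lem}\label{curv} There exist $\eps>0$ and an even polynomial $Q=Q_\lambda(\kappa,\ldots,\kappa^{(l)})$ with rational coefficients such that, for real arguments:

(a) $Q\geq0$ everywhere, and $Q\geq1$ whenever $|\kappa|,|\kappa'|\leq\eps$;

(b) no constant function solves $Q_\lambda=0$;

(c) if $\lambda\in A$, then $Q_\lambda=0$ has a real analytic solution on $\R$ that has a primitive with values in $[-1,1]$;

(d) if $Q_\lambda=0$ has a smooth solution on $\R$, then $\lambda\in A$.
\end{lem}
{\em Proof}. Fix a norm on $E$. For any $\eps>0$, we can choose $\theta$ as in Lemma \ref{embed}, defined over $\Q$ and within $\eps$ of $\frac12\sin\omega_r$. At real points, $\Omega_r\geq1$, $|\Omega_j|\leq\Omega_r$ and $\delta\Omega_j=O(\Omega_r^2)$. Hence, uniformly on the real points,
$$
\delta\theta=\Omega_r\left(\tfrac12\cos\omega_r+O(\eps)\right),\qquad
\delta^2\theta=\Omega_r^2\left(-\tfrac12\sin\omega_r+O(|\cos\omega_r|)+O(\eps)\right).
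$$
If both numbers have modulus $\leq\eps$, then $\cos\omega_r$ and $\sin\omega_r$ are both $O(\eps)$. Fix $\eps$ so small that this is impossible and that $|\theta|\leq1$ at real points.

The image $Z$ of $F_\theta$ is a closed subvariety defined over $\Q$. The inverse of $F_\theta$ is the restriction to $Z$ of a polynomial map $\Upsilon$ with rational coefficients. Write ${\bf k}=(\kappa,\ldots,\kappa^{(l-1)})$. Let $P$ be the sum of the squares of rational generators of the ideal of $Z$, evaluated at $\bf k$, and of the polynomials
$$
\kappa^{(l)}-(\delta^{l+1}\theta)(\Upsilon({\bf k})),\qquad\Psi(\Upsilon({\bf k})),\qquad y_j(\Upsilon({\bf k}))-\lambda_j\quad(1\leq j\leq k).
$$

Let $\kappa$ solve $P_\lambda=0$ on an interval, and put $x(t)=\Upsilon({\bf k}(t))$. Then $dF_\theta(x')=dF_\theta(\delta)$, so $x$ is a real trajectory of $\delta$. Thus the solutions of $P_\lambda=0$ are exactly the functions
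$$
\kappa(t)=\frac{d}{dt}\,\theta(x(t)),
$$
where $x$ is a real trajectory of $\delta$ whose $y$-part satisfies (\ref{ode}). The equations for the $\zeta_j$ are linear. So, by Lemma \ref{flow}, a solution on $\R$ exists if and only if $\lambda\in A$. No solution is constant, because $\delta\zeta_0\neq0$. By the choice of $\eps$, we have $P>0$ whenever $|\kappa|,|\kappa'|\leq\eps$.

Let $P^*$ be obtained from $P$ by the substitution $\kappa^{(j)}\mapsto(-1)^{j+1}\kappa^{(j)}$. Then $\kappa(t)$ solves $P^*_\lambda=0$ if and only if $-\kappa(-t)$ solves $P_\lambda=0$. Set
$$
Q=M\Big(1+|\lambda|^2+\sum_{j\leq l}(\kappa^{(j)})^2\Big)^MPP^*.
$$
This polynomial is even. A continuous semialgebraic function on a closed semialgebraic set has polynomial growth (Proposition 2.6.2 in \cite{BCR}). Applying this to $1/(PP^*)$ on the set $|\kappa|,|\kappa'|\leq\eps$, we get (a) for a large integer $M$. Statements (b) and (c) follow from the description of the solutions of $P_\lambda=0$.

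To prove (d), let $\kappa$ be a smooth solution on $\R$. If $P^*$ vanishes identically along $\kappa$, then $\lambda\in A$. Otherwise, there is an open interval on which $P^*\neq0$ and $P=0$. Let $I$ be the largest open interval containing it on which $P=0$, and suppose that $I$ has a finite endpoint $t_0$. The trajectory $\Upsilon({\bf k}(t))$ has a limit in $Y$ at $t_0$, so it continues analytically across $t_0$. Hence $\kappa|_I$ has an analytic continuation, whose Taylor series at $t_0$ is that of $\kappa$. Along this continuation $P^*$ is a nonzero analytic function. Therefore $P^*$, evaluated along $\kappa$, has a nonzero Taylor series at $t_0$, and has no zeros in a punctured neighborhood of $t_0$. Then $P=0$ near $t_0$, contrary to the choice of $I$. So $I=\R$ and $\lambda\in A$. $\quad\Box$

\section{Operators along curves and their behaviors}

In this section $n=2$. Let $z(t)$ be a smooth curve of unit speed, with tangent $\tau=z'$ and curvature $\kappa$, so that $\tau'=i\kappa\tau$. Put
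$$
\sigma=\tau^{-2},\qquad D=\tau^{-1}\frac{d}{dt}.
$$
Neither depends on the orientation. For a smooth function $h$ on the plane, we have along the curve
\begin{equation}\label{chain}
Dh=\dz h+\sigma\db h.
\end{equation}
Every word in the letters $D,\sigma,\sigma^{-1},\lambda_1,\ldots,\lambda_k$ acts on functions on any curve. Call an operator {\em admissible} if it is given, on all curves and for all $\lambda$, by one $\Q(i)$-linear combination of words.

\begin{lem}\label{adm} Let $a$ be a polynomial in $\lambda,\kappa,\kappa',\ldots$ with rational coefficients. If $a$ is even, multiplication by $a$ is admissible. If $a$ is odd, multiplication by $\tau^{-1}a$ and the operator $a\frac{d}{dt}$ are admissible.
\end{lem}
{\em Proof}. Put $k_j=\tau^{-j-1}\kappa^{(j)}$. The identities
$$
[D,\sigma]=-2i\sigma k_0,\qquad[D,k_j]=k_{j+1}-i(j+1)k_0k_j
$$
show that all $k_j$ are admissible. So $\tau^{-e}a$ is admissible for every monomial $a$ of weight $e$. It remains to note that even powers of $\tau$ are admissible and that $a\frac d{dt}=\sigma^{-1}(\tau^{-1}a)D$. $\quad\Box$

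Let $Q$ be as in Lemma \ref{curv}, and let $V=-\kappa\kappa'$, which is odd. Define an operator on pairs of complex functions on a curve by
\begin{equation}\label{T}
T\begin{pmatrix}c\\g\end{pmatrix}=
\begin{pmatrix}VQc'+\frac12(VQ)'c+(Vg)'+Qc\\[3pt] Vc'+Vg'+\frac12V'g+g\end{pmatrix},
\end{equation}
and define the flux of a pair by
$$
J=V\left(Q|c|^2+2\,{\rm Re}(\bar cg)+|g|^2\right)=V\left((Q-1)|c|^2+|c+g|^2\right).
$$
Suppose that $T(c,g)=0$. Multiplying the rows of (\ref{T}) by $\bar c$ and $\bar g$ and adding the real parts, we obtain
\begin{equation}\label{energy}
J'=-2\left(Q|c|^2+|g|^2\right)\leq0.
\end{equation}

We now linearize $T$. By Lemma \ref{adm}, its entries are admissible, and so are $\tau^{-1}V$ and $\tau^{-1}VQ$. Choose a finite set $\mathcal M$ of words that suffices to express all these operators, contains the empty word $\emptyset$, and is closed under deleting the leftmost letter. Write $T=\sum_{\mu\in\mathcal M}T_\mu\mu$ with constant $2\times2$ matrices $T_\mu$. For a family $f=(f_\mu)_{\mu\in\mathcal M}$ of $\C^2$-valued functions on a curve, put
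$$
(\Lambda f)_\emptyset=\sum T_\mu f_\mu,\qquad(\Lambda f)_{x\mu}=f_{x\mu}-xf_\mu\quad(x\textrm{ a letter},\ x\mu\in\mathcal M).
$$
Then
$$
\Lambda=\Lambda_0(\lambda)+\Lambda_1D+\Lambda_2\sigma+\Lambda_3\sigma^{-1},
$$
where the $\Lambda_j$ are square matrices over $\Q(i)$, with $\Lambda_0$ affine in $\lambda$ and the others constant. The equation $\Lambda f=0$ says that $f_\mu=\mu f_\emptyset$ for all $\mu$ and that $Tf_\emptyset=0$. In this case $\tau^{-1}Vf_\emptyset$ and $\tau^{-1}VQf_\emptyset$ are constant linear combinations of the $f_\mu$. So the flux of $f_\emptyset$ satisfies
\begin{equation}\label{bound}
|J|\leq{\rm const}\cdot|f|^2.
\end{equation}

Let $f,u,v$ range over the distributions on the plane with values in $(\C^2)^{\mathcal M}$. Define $\B_\lambda$ to be the set of all $w=(w_1,\ldots,w_6)$ of the form
\begin{equation}\label{sys}
\begin{array}{l}
w_1=u,\quad w_2=v,\quad w_3=\db u-f,\quad w_4=\dz v-f,\quad w_5=\db f,\\[3pt]
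w_6=\Lambda_0(\lambda)f+\Lambda_1\dz f-\Lambda_2\dz u-\Lambda_3\db v.
\end{array}
\end{equation}
The variables $w_1,w_2,w_3$ are free, and they determine $u$, $v$ and $f=\db w_1-w_3$. Hence $\B_\lambda$ has the form (\ref{graph}), with $w^{in}=(w_1,w_2,w_3)$ and $w^{out}=(w_4,w_5,w_6)$. Written in real and imaginary parts, $G_\lambda$ has rational coefficients, degree $\leq2$ in $s$ and degree $\leq1$ in $\lambda$. A trajectory is smooth if and only if $f,u,v$ are smooth. By (\ref{chain}), a smooth trajectory satisfies, on every curve,
\begin{equation}\label{trace}
w_6=\Lambda f-\sigma\Lambda_1w_5-\Lambda_2(Dw_1-\sigma w_3)-\sigma^{-1}\Lambda_3(Dw_2-w_4).
\end{equation}

\begin{lem}\label{ext} (a) On a line, or on the graph of a smooth function $\R\ra\R$, the values of $f,w_1,\ldots,w_5$ for a smooth trajectory of $\B_\lambda$ can be arbitrary smooth functions.

(b) Every smooth function $w$ on a line is the restriction of a smooth trajectory of $\B_\lambda$.
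\end{lem}
{\em Proof}. (a) We have to prescribe, along the curve, the pairs $(f,\db f)$, $(u,\db u)$ and $(v,\dz v)$. Let the curve be $x_2=\phi(x_1)$. Both $\dz(x_2-\phi(x_1))$ and $\db(x_2-\phi(x_1))$ are nowhere zero. So each pair can be realized by a function of the form $h_0(x_1)+(x_2-\phi(x_1))h_1(x_1)$. For a vertical line, exchange the roles of $x_1$ and $x_2$.

(b) By (a) and (\ref{trace}), it suffices to solve $\Lambda f=h$ on a line for any smooth $h$. The equations indexed by nonempty words express each $f_\mu$ as $\mu f_\emptyset$ plus a known function. The remaining equation then prescribes $Tf_\emptyset$. On a line $\kappa=0$, so $T$ is the constant matrix ${\rm diag}(Q_\lambda(0),1)$. This matrix is invertible by Lemma \ref{curv}(a). $\quad\Box$

\section{Markovianity}

The next lemma handles arbitrary open sets, with no regularity assumed of the boundary.

\begin{lem}\label{front} Let $O\subseteq\R^2$ be open, and let $w$ be a smooth trajectory (\ref{sys}) that vanishes on $\Gamma=\Gamma(O)$. If $f$ does not vanish identically on $\Gamma$, then $\lambda\in A$.
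\end{lem}
{\em Proof}. Put $\Gamma^*=\{z\in\Gamma\,|\ f(z)\neq0\}$, and let $z_0\in\Gamma^*$. We have $u=0$ on $\Gamma$ and $\db u(z_0)=f(z_0)\neq0$. So the real or imaginary part of some component of $u$ vanishes on $\Gamma$ and has nonzero gradient at $z_0$. In a suitable neighborhood of $z_0$, its zero set is a smooth arc whose complement has two components. On each of them $1_O$ is almost everywhere constant. The two constants differ, because $z_0\in\Gamma$. Hence $\Gamma$ coincides with the arc in this neighborhood. Thus $\Gamma^*$ is an embedded one-dimensional manifold without boundary.

Take a connected component of $\Gamma^*$ and parametrize it by arc length. If it is a circle, we use a periodic parametrization on $\R$. Otherwise, we have a homeomorphism $z(t)$ of an open interval $(\alpha,\beta)$ onto the component. By (\ref{trace}), $\Lambda f=0$ along it. So $f_\emptyset=(c,g)$ solves $T(c,g)=0$, and it is not identically zero. By (\ref{energy}), its flux $J$ is nonincreasing.

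We claim that $J$ is constant. For a circle this follows from periodicity. In the other case, we first show that $J\geq0$ by examining the end $\beta$.

Assume that $z(t_m)$ converges to a point $z_1\in\C$ for some sequence $t_m\ra\beta$. Then $z_1\in\Gamma$. If $z_1$ were in $\Gamma^*$, it would belong to our component, and $t_m$ would converge inside $(\alpha,\beta)$. Hence
\begin{equation}\label{end}
f(z(t_m))\ra f(z_1)=0.
\end{equation}
By (\ref{bound}), $J(t_m)\ra0$, and so $J\geq0$.

Assume now that $|z(t)|\ra\infty$ as $t\ra\beta$; then $\beta=+\infty$. If $V$ has arbitrarily large zeros, so does $J$, and again $J\geq0$. Otherwise, $\kappa$ and $\kappa'$ have constant nonzero signs for large $t$, and $1/\kappa$ is monotone there. The identity
$$
(z+i\tau/\kappa)'=i\tau\,(1/\kappa)'
$$
shows that $z$ would stay bounded if $1/\kappa$ did. Therefore $\kappa^2$ decreases to $0$, and $V>0$ for large $t$. Since $\kappa\ra0$, there are arbitrarily large times at which $|\kappa|,|\kappa'|\leq\eps$. At these times $Q\geq1$, and hence $J\geq0$. By monotonicity, $J\geq0$ everywhere.

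Reversing the orientation leaves the equation $\Lambda f=0$ unchanged and replaces $J$ by $-J$. So the same argument gives $J\leq0$, and the claim is proved.

It now follows from (\ref{energy}) that $g=0$ and $Qc=0$. The second row of (\ref{T}) gives $Vc'=0$. If $cc'\neq0$ at some point, then $Q=V=0$ on an interval. There $\kappa$ is a constant solution of $Q_\lambda=0$, contrary to Lemma \ref{curv}(b). Hence $c^2$ is a constant, necessarily nonzero, and $Q=0$ along the whole component.

Finally, $|f|\geq|c|$ excludes (\ref{end}) at either end. So the parameter runs through all of $\R$, and $\lambda\in A$ by Lemma \ref{curv}(d). $\quad\Box$

For $n>2$, we define $\B_\lambda$ by the same equations, which involve only $\partial_1$ and $\partial_2$.

\begin{thm}\label{plane} Let $n\geq2$. If $\lambda\notin A$, then $\B_\lambda$ is strongly Markovian. If $\lambda\in A$, then $\B_\lambda$ is not Markovian, and concatenation fails across the graph of a real analytic function.
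\end{thm}
{\em Proof}. Let first $n=2$.

Suppose that $\lambda\notin A$, and let a smooth trajectory $w$ vanish on the boundary of an open set $O$. Then $u$ and $v$ vanish on $\Gamma(O)$, and so does $f$, by Lemma \ref{front}. The formulas (\ref{sys}) are of first order. By Lemma \ref{cut}, applying them to $1_Of,1_Ou,1_Ov$ gives $1_Ow$. Hence $\B_\lambda$ is Markovian. By Lemma \ref{ext}(b), the system induced on a line contains all distributions, so $\B_\lambda$ is strongly Markovian.

Suppose that $\lambda\in A$. Take a solution $\kappa=\vartheta'$ with $|\vartheta|\leq1$, as in Lemma \ref{curv}(c). A curve with $z'=e^{i\vartheta}$ has curvature $\kappa$. Since ${\rm Re}\,z'\geq\cos1$, it is the graph of a real analytic function on $\R$. Along it $Q=0$, and therefore $T(1,0)=0$. By Lemma \ref{ext}(a), there is a smooth trajectory such that, on the curve,
$$
w_1=\cdots=w_5=0,\qquad f_\emptyset=(1,0),\qquad f_\mu=\mu f_\emptyset\quad(\mu\in\mathcal M).
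$$
By (\ref{trace}), $w_6$ vanishes there too. Let $O$ be the region above the curve. Every trajectory satisfies $w_5=\db(\db w_1-w_3)$. If $1_Ow$ were a trajectory, Lemma \ref{cut} would give $1_O\db f=\db(1_Of)$, that is, $f\,\db1_O=0$. Since $f$ has no zeros on the curve, this would imply $\db1_O=0$, which is false.

Now let $n>2$. For $\lambda\in A$, use the same trajectory, constant in $x_3,\ldots,x_n$, and the set $O\times\R^{n-2}$.

For $\lambda\notin A$, let $\Pi$ be a subspace. If $\Pi$ contains the plane $\Pi_0=\R^2\times\{0\}$, then $(\B_\lambda)_\Pi$ is given by the same equations. A concatenation solves them on each plane parallel to $\Pi_0$, and hence on $\Pi$, by Fubini's theorem. Otherwise, $\Pi$ lies in a hyperplane that does not contain $\Pi_0$. A linear change of coordinates fixing $\Pi_0$ pointwise preserves the equations, and such a change brings the hyperplane to the form $\ell\times\R^{n-2}$, with $\ell$ a line in $\R^2$. The construction in Lemma \ref{ext} preserves smooth dependence on parameters. So every smooth function on $\Pi$ is the restriction of a smooth trajectory, and $(\B_\lambda)_\Pi$ contains all distributions. $\quad\Box$

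By a polynomial family we mean a family $\ker R_\lambda(\partial)$, $\lambda\in\R^k$, in which the entries of $R_\lambda$ belong to $\R[\lambda,s]$. Its Markov locus (resp.\ strong Markov locus) is the set of $\lambda$ for which the system is Markovian (resp.\ strongly Markovian).

\begin{lem}\label{upper} Both loci of a polynomial family are coanalytic. The set of rational matrices $R$ that define Markovian (resp.\ strongly Markovian) systems is $\Pi^1_1$.
\end{lem}
{\em Proof}. Parametrize a subspace by $t\mapsto Bt$, where $B$ has full column rank. By shift invariance, a polynomial row $r$ annihilates the restrictions of all smooth trajectories if and only if $r(B^{tr}\partial)$ annihilates all smooth trajectories. The annihilator of the smooth solutions of $R(\partial)w=0$ is the row module of $R$ (see Oberst \cite{O}). Also, every partition is given by the sign of a continuous function.

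Consequently, the strong Markov property fails if and only if there exist such a matrix $B$, polynomial rows $a$ and $r$, a smooth function $w$, a continuous function $h$ and a test function $\varphi$ for which
$$
aR=r(B^{tr}s),\qquad R(\partial)w=0,\qquad h(t)=0\ \Rightarrow\ w(Bt)=0,
$$
$$
\int_{h<0}\ \sum_jw_j(Bt)\,r_j(-\partial)\varphi(t)\,dt\neq0.
$$
For the Markov property, take $B=I$. The implication is equivalent to
$$
\min_{|t|\leq m}\max\left(|h(t)|,\,1/m-|w(Bt)|\right)>0\qquad\textrm{for all integers }m\geq1.
$$
The integral is the limit of the integrals in which $1_{\{h<0\}}$ is replaced by $\min(1,m\max(-h,0))$. Thus all the conditions are arithmetical (in particular, Borel) in $R$ and the other data. These data range over integers, reals and the recursively presented Polish spaces $C^0$ and $C^\infty$. So failure is a $\Sigma^1_1$ condition on $R$, uniformly in its size and degree. $\quad\Box$

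\begin{thm}\label{main} Let $n\geq2$ and $k\geq1$. For a set $C\subseteq\R^k$, the following are equivalent:

(a) $C$ is coanalytic;

(b) $C$ is the Markov locus of a polynomial family;

(c) $C$ is the strong Markov locus of a polynomial family;

(d) $C$ is both the Markov locus and the strong Markov locus of a family (\ref{graph}), with $G_\lambda$ of degree $\leq2$ in $s$ and of degree $\leq1$ in $\lambda$.\\
If $C$ is $\Pi^1_1$, the family in (d) can be taken with rational coefficients.
\end{thm}
{\em Proof}. If $C$ is $\Pi^1_1$, apply Theorem \ref{plane} to $A=\R^k\setminus C$. This gives (d) with rational coefficients. If $C$ is coanalytic, do the same for the set provided by (D2), and then fix the last parameter. So (a) implies (d). Clearly (d) implies (b) and (c), and each of these implies (a) by Lemma \ref{upper}. $\quad\Box$

Taking for $C\subseteq\R$ the set in (D3), and using Lemma \ref{upper}, we obtain the following.

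\begin{cor}\label{und} For each $n\geq2$, the Markov property and the strong Markov property of systems with rational coefficients are $\Pi^1_1$-complete, and in particular undecidable. This holds already for the systems
$$
w^{out}=(G_0(\partial)+jG_1(\partial))\,w^{in}\qquad(j=0,1,2,\ldots),
$$
where $G_0,G_1$ are two fixed rational matrices of degree $\leq2$.
\end{cor}

Next, take for $C$ a coanalytic set that is not Borel.

\begin{cor}\label{borel} For each $n\geq2$, there is a matrix size such that, in the finite-dimensional space of matrices $R$ of that size and of degree $\leq2$, neither the Markovian nor the strongly Markovian systems form a Borel set.
\end{cor}

Finally, let $m(\B)$ be the least number of variables that must be adjoined to $\B$ to make it Markovian, that is, the least $m$ such that $\B$ is the projection of a Markovian system in $\U^{q+m}$. By Lemma \ref{cut}, it does not exceed the number of state variables in the KW-model (\ref{kw}). It is zero exactly when $\B$ is Markovian.

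\begin{cor} For each $n\geq2$, the number $m(\ker R(\partial))$ is not computable from a rational matrix $R$, and it is not a Borel function of the coefficients of a real matrix $R$.
\end{cor}

\section{Concluding remark}

Willems' definition allows very irregular partitions, but they are not the source of the difficulty. By Theorem \ref{plane}, our families have the same Markov locus for every class of partitions that includes those cut out by real analytic graphs. What the proof does use is that the trajectories to be concatenated are smooth and defined on all of $\R^n$. We make no claim about local variants of the axiom, or about variants for merely continuous trajectories. The number of dependent variables in Corollaries \ref{und} and \ref{borel} is fixed but large, and we have not determined its least possible value.

\end{document}
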